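# Non-Stationary Reinforcement Learning: The Limits of (More) Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung, Simchi-Levi, and Zhu (2019) learn a drifting Markov decision process (MDP) by combining a sliding window with widened confidence regions. Their dynamic regret bound is $\tilde O(DB^{1/4}T^{3/4})$, for diameter $D$, variation budget $B$, and horizon $T$. We determine how far this design can be improved. On MDPs with five states and bounded bias span, the best worst-case regret over window sizes, widening parameters, and shapes of the confidence regions is
$$\tilde\Theta\big(\min\{(DB)^{1/3}T^{2/3},\ B^{1/4}T^{3/4}\}\big).$$
Thus one can lower the exponent or remove the diameter, but not both, although an algorithm that clips its value estimates does both. The lower bound rests on an example in which a small drift leaves the learner searching for a forgotten state along a route that no longer exists.

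The matching upper bounds clarify the role of widening. With bounded diameter it is unnecessary: the original algorithm, with no widening, has regret $\tilde O(DB^{1/3}T^{2/3})$. What widening does is replace the diameter by the bias span. For the original $\ell_1$ regions, the exact diameter-free rate is $\tilde\Theta(B^{1/6}T^{5/6})$.

## 1. Introduction

A decision-maker (DM) controls an unknown MDP whose rewards and transitions drift over time. Cheung, Simchi-Levi, and Zhu (2019), henceforth CSZ, propose the SWUCRL2-CW algorithm, which has three ingredients:

- **Forgetting:** Estimates use only the last $W$ observations.
- **Optimism:** The DM plans for the best model in her confidence regions.
- **Widening:** The transition regions are enlarged by an amount $\eta$.

CSZ motivate widening by showing that drift can inflate the diameter of every model in the un-widened regions. Their example obstructs a proof technique, but it does not bound regret from below. We ask what regret these three ingredients can actually achieve.

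### 1.1. Motivating Example

**Example 1 (A Route That Has Moved).** A driver last visited a remote district more than $W$ steps ago, so she optimistically values it at the highest possible reward. She remembers that a side road, which might lead there, occasionally opened at a certain junction. Its entrance has since moved to the street where she earns her fares. To return to the junction sooner, she skips that street. She earns nothing and never finds the entrance.

Section 6 turns this story into an MDP. A change of size $v\ll1$ in the transition probabilities costs the DM a constant fraction of a window.

### 1.2. Summary of Main Contributions

- We prove a lower bound for every *window algorithm* (Definition 1). These algorithms follow the CSZ template, but their transition regions may have any shape within wide limits and may depend on the whole history (Theorem 1).
- We match the lower bound using widened Hellinger balls (Theorems 2 and 3). For general MDPs, they improve the CSZ bound $\tilde O(DS^{2/3}A^{1/2}B^{1/4}T^{3/4})$ to $\tilde O(H^{1/2}S^{1/2}A^{1/4}B^{1/4}T^{3/4})$, where $H\le D$ is the bias span.
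- We find the exact rates of SWUCRL2-CW itself, for bounded and for unrestricted diameter.

| Algorithms, optimally tuned | $D=O(1)$ | $D$ unrestricted |
|---|---|---|
| SWUCRL2-CW | $\tilde\Theta(B^{1/3}T^{2/3})$, attained at $\eta=0$ | $\tilde\Theta(B^{1/6}T^{5/6})$ |
| All window algorithms | $\tilde\Theta(B^{1/3}T^{2/3})$ | $\tilde\Theta(B^{1/4}T^{3/4})$ |
| With value clipping | $\tilde O(B^{1/3}T^{2/3})$ | $\tilde O(B^{1/3}T^{2/3})$ |

*Table 1. Worst-case dynamic regret with five states and bounded bias span.*

### 1.3. Paper Organization

Section 2 gives the model, and Section 3 discusses earlier work. Sections 4 and 5 state the lower and upper bounds. Section 6 analyzes the main example, and Section 7 concludes. The remaining proofs are in the appendix.

## 2. Problem Formulation

### 2.1. Notation

For a distribution $q$ and a vector $h$, let $qh=\sum_s q(s)h(s)$ and $\mathrm{sp}(h)=\max h-\min h$. The point mass at $s$ is $\mathbf e_s$, and $\mathrm{TV}(q,q')=\|q-q'\|_1/2$. The symbols $O,\Omega,\Theta$ hide absolute constants. A tilde also hides powers of $\log(SAT)$.

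### 2.2. Learning Protocol

**Model Primitives:** There are $S$ states, $SA$ state-action pairs, and $T\ge3$ steps. At step $t$, the DM plays $a_t$ in state $s_t$. She observes a 1-sub-Gaussian reward with mean $r_t(s_t,a_t)\in[0,1]$ and moves to $s_{t+1}\sim p_t(\cdot|s_t,a_t)$. The sequence $(r_t,p_t)$ is fixed in advance. Its variations are
$$B_r=\sum_t\max_{s,a}|r_{t+1}(s,a)-r_t(s,a)|,\qquad B_p=\sum_t\max_{s,a}\|p_{t+1}(\cdot|s,a)-p_t(\cdot|s,a)\|_1 .$$

**Diameter and Bias Span:** We call the stationary MDP $(r_t,p_t)$ a *snapshot*. In each snapshot, every state can be reached from every other in expected time at most $D$. The optimal gain $\rho_t^*$ and some bias vector $f_t$ satisfy
$$\rho_t^*+f_t(s)=\max_a\{r_t(s,a)+p_t(\cdot|s,a)f_t\},\qquad 0\le f_t\le H. \tag{1}$$
Here $D,H\ge1$, and one may always take $H\le D$ (Bartlett and Tewari 2009).

**Dynamic Regret:** As in CSZ, $\text{Dyn-Reg}_T=\sum_{t\le T}\big(\rho_t^*-\mathbb E[r_t(s_t,a_t)]\big)$.

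**The Hard Class:** All our lower bounds use five states $\mathsf c,\mathsf o,\mathsf x,\mathsf y,\mathsf z$ and start at $\mathsf c$. States $\mathsf c$ and $\mathsf x$ have two actions $\mathsf a,\mathsf b$. The others have one, which we omit from the notation. For $4\le D\le\infty$ and $2\le B\le T$, let $\mathcal M(D,B)$ consist of the instances on this space with diameter at most $D$, with $H=6$, and with $B_r+B_p\le B$. When $D=\infty$, diameters are finite but unrestricted.

### 2.3. Window Algorithms

**Definition 1.** Fix a positive integer $W\le T$, a number $\eta\in[0,1]$, and $\kappa\ge1$. The *blocks* are $[1,W-1],[W,2W-1],\dots$. A $(W,\eta,\kappa)$ *window algorithm* runs in episodes.

At the start $\tau$ of an episode, the *count* $N(s,a)$ is the number of plays of $(s,a)$ in the window $[\max(1,\tau-W),\tau-1]$. Let $N^+=\max(1,N)$, and let $\hat r,\hat p$ be the empirical estimates from the window. For each pair, the DM chooses an optimistic reward $u$ and a compact set $\mathcal P$ of distributions. If $N=0$, then $u=1$ and $\mathcal P$ contains all distributions. Otherwise:

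- **(C1)** $u$ is the projection of $\hat r+\kappa'/\sqrt N$ onto $[0,1]$, for some $\kappa'\in[1,\kappa]$.
- **(C2)** $\mathcal P$ contains $(1-\lambda)\hat p+\lambda\mathbf e_{s'}$ for every $s'$ and every $0\le\lambda\le\max\{\eta,1/(N+1)\}$.
- **(C3)** Every $q\in\mathcal P$ has $\mathrm{TV}(q,\hat p)\le\eta+\kappa/\sqrt N$.

She then chooses $(\tilde\rho,h,\pi)$ such that, with $Q(s,a)=u(s,a)+\max_{q\in\mathcal P(s,a)}qh$,
$$\pi(s)\in\arg\max_aQ(s,a),\qquad \tilde\rho-\tau^{-1/2}\le\max_aQ(s,a)-h(s)\le\tilde\rho\quad\text{for all }s. \tag{2}$$
She follows $\pi$ until the block ends or the next pair has already been played $N^+$ times in the episode. Subject to these rules, all choices may be randomized and may depend on the whole history.

**Remark 1 (Scope).** Condition (2) is the output guarantee of extended value iteration (Jaksch et al. 2010). Condition (C2) asks the region to allow for the widening and for one further observation. For $\kappa=O(\sqrt{S\log(SAT)})$, conditions (C2) and (C3) cover widened $\ell_1$, Kullback–Leibler, and Bernstein regions. We measure $\eta$ in total variation, so it is half the CSZ parameter.

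We often use $\tau^{-1/2}\le1/\sqrt{N^+}$, together with the following facts, which are proved in Appendix A.

**Lemma 1.** *Every window algorithm has these properties.*

*(a) $0\le\tilde\rho\le2$. If some count is zero, then $\tilde\rho\ge1$.*

*(b) $qh\le h(s)+2$ for all $q\in\mathcal P(s,a)$.*

*(c) For $n\ge1$, a pair is played at most $2n$ times per block during episodes in which its count is below $n$.*

*(d) In each block, both $\sum_t1/N^+(s_t,a_t)$ and the number of episodes are $O(SA\log 2W)$.*

## 3. Related Works

### 3.1. RL in Stationary MDPs

UCRL2 is due to Jaksch et al. (2010). Fruit, Pirotta, and Lazaric (2018) explain how optimism about unreachable states makes its regret linear. This is the closest antecedent of our examples. Widening cures that stationary failure, as Theorem 2 shows. Our main example shows that drift brings it back.

Our upper bounds borrow several ideas:

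- Wei et al. (2020) approximate average reward by discounting. We observe that widening has the same effect.
- Our variance argument adapts those of Azar et al. (2017), Zhang et al. (2021), and Zamir et al. (2026).
- Value clipping comes from Fruit, Pirotta, Lazaric, and Ortner (2018) and Hong et al. (2025).
- Stability of the diameter under small perturbations is known; see, for example, Boone (2025).

### 3.2. RL in Non-Stationary MDPs

Gajane et al. (2018) analyze sliding-window UCRL under abrupt changes. Ortner et al. (2019) obtain the rate $B^{1/3}T^{2/3}$ given local variation budgets. Wei and Luo (2021) obtain it given either $D$ or $B$, using multi-scale restarts and adaptive widening. All these bounds depend on the diameter.

The minimax lower bound of Mao et al. (2021) is $\Omega((D^2SAB)^{1/3}T^{2/3})$. Its dependence on $D$ comes from instances whose bias span is of order $D$. We know of no earlier bound that separates widened sliding-window algorithms from the minimax exponent.

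### 3.3. Non-Stationary MAB

For multi-armed bandits (MAB), the minimax rate is $B^{1/3}T^{2/3}$ (Besbes et al. 2014). Sliding-window optimism attains it, as CSZ note. The obstruction found here requires state transitions.

## 4. A Lower Bound for All Window Algorithms

### 4.1. Design Challenge: Regions of Unknown Shape

The freedom in Definition 1 prevents us from tracking an algorithm's trajectory exactly. We need instances on which every admissible choice of regions leads to the same mistake.

All lower bounds assume $W\ge C_0\kappa^2$, where $C_0$ is a sufficiently large absolute constant. Some such condition is needed: when $W=1$, all regions may be trivial, and tie-breaking can imitate any policy. Write
$$\bar\eta=\eta+W^{-1/2},\qquad \Lambda=\min\{D,1/\bar\eta\}.$$

### 4.2. Design Overview

We use three instances in $\mathcal M(D,B)$, all with noiseless rewards. Each proposition holds for every $(W,\eta,\kappa)$ window algorithm.

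**Proposition 1.** *On a stationary instance of diameter 4, the regret is $\Omega(\bar\eta T/\kappa^2)$.*

**Proposition 2.** *On an instance of diameter 4, the regret is $\Omega(\min\{T,BW\})$.*

**Proposition 3.** *There is an absolute constant $C_1$ such that, if $W\le T/4$ and $\Lambda\ge C_1\kappa^3$, then on an instance with $B_r=0$ the regret is $\Omega(\min\{T,\Lambda BW/\kappa^3\})$.*

Propositions 1 and 2 are proved in Appendix B. Proposition 3, the main one, is proved in Section 6. It shows that the usual cost $BW$ of stale data is multiplied by $\Lambda$, even though every snapshot has bias span at most 6.

### 4.3. Performance Analysis: The Limits of More Optimism

**Theorem 1.** *Every $(W,\eta,\kappa)$ window algorithm with $W\ge C_0\kappa^2$ satisfies*
$$\sup_{\mathcal M(D,B)}\text{Dyn-Reg}_T=\Omega\big(\kappa^{-3}\min\{T,\ \bar\eta T+\Lambda BW\}\big).$$

*Proof.* Combine Propositions 1 and 3. If the hypotheses of Proposition 3 fail, then $W>T/4$ or $\Lambda<C_1\kappa^3$, and Proposition 2 gives the same bound. ∎

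**Remark 2 (The Original Tuning).** For fixed $S$ and $A$, CSZ take $W=\Theta(\sqrt{T/B})$. Proposition 1 then gives regret $\tilde\Omega(B^{1/4}T^{3/4})$, so their exponent is tight for their tuning.

## 5. Matching Upper Bounds: From Diameter to Bias Span

### 5.1. Design Details

Let $\iota=\ln(SAT^2)$ and $\sigma(s,a)=\sqrt{2S\iota/N^+(s,a)}$, and take $\kappa'=\sqrt{8\iota}$ in (C1). Define $d(q,q')=\|\sqrt q-\sqrt{q'}\|_2$ and $\mathcal C=\{q:d(q,\hat p)\le\sigma\}$. When $N=0$, let $\mathcal C$ contain all distributions. We study two regions:
$$\mathcal P_{\ell_1}=\{q:\mathrm{TV}(q,\hat p)\le\sigma+\eta\},\qquad \mathcal P_{\rm Hel}=\{(1-\eta)q+\eta q':q\in\mathcal C,\ q'\text{ any distribution}\}.$$
The first gives SWUCRL2-CW with confidence parameter $1/T$. Since $d^2/2\le\mathrm{TV}\le d$, both satisfy Definition 1 with $\kappa=\sqrt{\max(8,2S)\,\iota}$.

### 5.2. Performance Analysis

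**Theorem 2.** *Let $K=H+\min\{D,1/\eta\}$ and $\zeta=S^2A/W$. On every instance of Section 2.2, the dynamic regret is*
$$\tilde O\big(H\eta T+B_rW+KB_pW+KT\sqrt\zeta\big)\quad\text{with }\mathcal P_{\ell_1},$$
$$\tilde O\big(H\eta T+B_rW+KB_pW+T\sqrt{H\zeta}+KT\zeta\big)\quad\text{with }\mathcal P_{\rm Hel}.$$

The proof is in Appendix C. Substituting the following parameters gives three improvements of the CSZ bound.

**Corollary 1.** *Suppose $B_r+B_p\le B$ with $1\le B\le T$, and put $\delta=B/T$.*

| Region | $W$ | $\eta$ | Dynamic regret |
|---|---|---|---|
| $\ell_1$ | $(S^2A)^{1/3}\delta^{-2/3}$ | $0$ | $\tilde O(DS^{2/3}A^{1/3}B^{1/3}T^{2/3})$ |
| Hellinger | $(S^2A/D)^{1/3}\delta^{-2/3}$ | $0$ | $\tilde O(D^{2/3}S^{2/3}A^{1/3}B^{1/3}T^{2/3})$ |
| Hellinger | $(S^2A/\delta)^{1/2}$ | $(S^2A\delta/H^2)^{1/4}$ | $\tilde O(H^{1/2}S^{1/2}A^{1/4}B^{1/4}T^{3/4})$ |

Here $W$ is rounded up. If $W\notin[1,T]$ or $H\eta>1$, the stated bound exceeds $T$ and is trivial. The second row is within a factor $\tilde O(S^{1/3})$ of the lower bound of Mao et al. (2021).

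**Remark 3 (Why Widening Can Be Omitted).** The first row is consistent with the CSZ example of an inflated diameter. Such inflation needs variation of order $1/D$ near a single window. It therefore affects only $O(DB_p)$ blocks, whose cost $O(DB_pW)$ is already in the bound.

The $\ell_1$ regions pay one more cost, proved in Appendix B.

**Proposition 4.** *Let $\kappa=\sqrt{10\iota}$ and $W\ge C_0\kappa^2$. On a stationary instance in $\mathcal M(\infty,B)$, SWUCRL2-CW has regret $\Omega\big(T/(\kappa^2\bar\eta\sqrt W)\big)$.*

**Theorem 3.** *Let $\kappa=\sqrt{10\iota}$, and optimize over $C_0\kappa^2\le W\le T$ and $\eta\in[0,1]$.*

*(a) The best worst-case regret of a window algorithm on $\mathcal M(D,B)$ is*
$$\tilde\Theta\big(\min\{(DB)^{1/3}T^{2/3},\ B^{1/4}T^{3/4}\}\big).$$

*(b) The best worst-case regret of SWUCRL2-CW on $\mathcal M(\infty,B)$ is $\tilde\Theta(B^{1/6}T^{5/6})$.*

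*Proof.* Put $\delta=B/T\le1$.

(a) Let $\epsilon=\bar\eta+\Lambda\delta W$. Then $W\ge\epsilon^{-2}$ and $\Lambda\ge\min\{D,1/\epsilon\}$, so $\epsilon^3\ge\delta\min\{D,1/\epsilon\}$. Hence
$$\epsilon\ge\epsilon_*:=\min\{(D\delta)^{1/3},\delta^{1/4}\},$$
and Theorem 1 gives the lower bound. For the upper bound, apply Theorem 2 with $\mathcal P_{\rm Hel}$, $\eta=\epsilon_*$, and $W=\lceil\max\{\epsilon_*^{-2},C_0\kappa^2\}\rceil$.

(b) Let $\epsilon$ be the largest of $\bar\eta$, $\delta W/\bar\eta$, and $1/(\bar\eta\sqrt W)$. Then
$$\epsilon^6\ge\bar\eta^3\cdot\frac{\delta W}{\bar\eta}\cdot\frac1{\bar\eta^2W}=\delta .$$
Theorem 1 and Proposition 4 give the lower bound. For the upper bound, take $\eta=\delta^{1/6}$ and $W=\lceil\max\{\delta^{-2/3},C_0\kappa^2\}\rceil$ in Theorem 2. ∎

The two rates in (a) meet at $D=(T/B)^{1/4}$. The next result, proved in Appendix D, shows that the loss relative to $B^{1/3}T^{2/3}$ is caused by the design.

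**Proposition 5.** *Replacing the planning step (2) by clipped value iteration gives regret $\tilde O(B^{1/3}T^{2/3})$ on $\mathcal M(\infty,B)$.*

## 6. The Perils of Forgetting in Learning Markov Decision Processes

We now prove Proposition 3. Set
$$n=\lceil256\kappa^2\rceil,\qquad \theta=\frac1{230n},\qquad v=\frac{10^4\kappa}{\theta\Lambda},\qquad \ell=\Big\lceil\frac{20n}v\Big\rceil .$$
Thus $v=\Theta(\kappa^3/\Lambda)$, and we choose $C_1$ so that $v\le1/100$. Since $1/\Lambda\ge\bar\eta$, we also have $\eta\le v$, $\ell\le W$, and $vW\ge10^4$.

### 6.1. Construction

The instance has three phases.

| Pair | Reward | Next state |
|---|---|---|
| $(\mathsf c,\mathsf a)$ | $0$ | $\mathsf y$ |
| $(\mathsf c,\mathsf b)$ | $0$ | $\mathsf o$ |
| $\mathsf y$ | $1/2$ | $\mathsf x$ with probability $v$ in phase 3; otherwise $\mathsf o$ |
| $\mathsf o$ | $0$ | $\mathsf x$ with probability $v$ in phases 1 and 2; $\mathsf z$ with probability $v$ in phase 1; otherwise $\mathsf c$ |
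| $(\mathsf x,\mathsf a)$ | $1$ | $\mathsf c$ |
| $(\mathsf x,\mathsf b)$ | $0$ | $\mathsf z$ with probability $\theta$; otherwise $\mathsf c$ |
| $\mathsf z$ | $0$ | $\mathsf c$ |

In Example 1, $\mathsf o$ is the junction, $\mathsf x$ the side road, $\mathsf z$ the remote district, and $\mathsf y$ the street with fares.

A *round* consists of phases 1, 2, and 3, each lasting one block. Starting at time $W$, we run
$$j=\min\{\lfloor B/(8v)\rfloor,\lfloor T/(4W)\rfloor\}\ge1$$
rounds. We use phase 1 before the first round and phase 3 after the last. A round uses transition variation at most $2v+2v+4v$, so $B_p\le B$.

Any five consecutive steps include a visit to $\mathsf c$. Within phases 1 and 2, they also include a visit to $\mathsf o$.

**Diameter.** Play $\mathsf a$ at $\mathsf c$ and $\mathsf b$ at $\mathsf x$. In every phase, an excursion from $\mathsf c$ then visits any given state with probability at least $v\theta$. So the diameter is at most $4+5/(v\theta)\le D$.

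**Bias span.** Let $(\rho,f)$ solve the optimality equation in a given phase. Then $f(s)-f(\mathsf c)$ is the expected sum of $r-\rho$ until a greedy policy reaches $\mathsf c$. This takes at most four steps, with total reward at most $3/2$. Hence $\mathrm{sp}(f)\le6$.

**Cost of the shortcut.** Define $\mathrm{gap}(s,a)=\rho+f(s)-r(s,a)-p(\cdot|s,a)f\ge0$. By telescoping, on any fixed interval with a constant snapshot,
$$\mathbb E\sum_t(\rho-r(s_t,a_t))\ge\mathbb E\sum_t\mathrm{gap}(s_t,a_t)-\mathrm{sp}(f). \tag{3}$$
We claim that $\mathrm{gap}(\mathsf c,\mathsf b)\ge1/4$ in phases 2 and 3.

- In phase 2, an excursion through $\mathsf y$ has length at least 3 and expected reward at most $1/2+v$. An excursion that skips $\mathsf y$ has expected reward at most $v$. So $\rho\le1/4$, and $\mathrm{gap}(\mathsf c,\mathsf b)\ge f(\mathsf y)-f(\mathsf o)=1/2-\rho\ge1/4$.
- In phase 3, always playing $\mathsf a$ shows that $\rho\ge1/6$. Also $f(\mathsf o)=f(\mathsf c)-\rho$, so $\mathrm{gap}(\mathsf c,\mathsf b)=2\rho\ge1/3$.

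### 6.2. While $\mathsf z$ Is Remembered

**Lemma 2.** *If $N(\mathsf z)\ge n$ and $N(\mathsf x,\mathsf b)\ge n$, then $\pi(\mathsf x)=\mathsf a$.*

*Proof.* Suppose $\pi(\mathsf x)=\mathsf b$. Normalize $h(\mathsf c)=0$, and let $M=\max h\ge0$. Both $\tau^{-1/2}$ and $\eta+\kappa/\sqrt n$ are at most $1/8$. All observed successors of $\mathsf z$ equal $\mathsf c$, and those of $(\mathsf x,\mathsf b)$ lie in $\{\mathsf c,\mathsf z\}$. So (C1), (C3), (2), and $\tilde\rho\ge0$ give
$$h(\mathsf z)\le\frac{2+M}8,\qquad Q(\mathsf x,\mathsf b)\le\frac{1+M}8+\max\{0,h(\mathsf z)\}\le\frac{3+2M}8,\qquad h(\mathsf x)\le\frac{4+2M}8 .$$
Lemma 1(b) gives $h(\mathsf o),h(\mathsf y)\le2$. Thus $M\le\max\{2,\ 1/2+M/4\}$, so $M\le2$. But then $Q(\mathsf x,\mathsf b)\le7/8<1\le Q(\mathsf x,\mathsf a)$, a contradiction. ∎

Fix a round. Let $I$ be the last $\lfloor W/2\rfloor$ steps of phase 2, and $I'$ the first $\lfloor W/2\rfloor$ steps of phase 3. Each contains at least $W/11$ visits to $\mathsf c$, and $I$ contains at least $W/11$ visits to $\mathsf o$. Consider four events:

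- $G_1$: state $\mathsf z$ is visited at least $n$ times in the last $\ell$ steps of phase 1.
- $G_2$: in phase 2, the pair $(\mathsf x,\mathsf b)$ is played fewer than $1/\theta$ times and never leads to $\mathsf z$.
- $G_3$: at least $vW/22$ steps in $I$ are transitions from $\mathsf o$ to $\mathsf x$.
- $G_4$: the first state of phase 2 is not $\mathsf z$, and neither of the first two states of phase 3 is $\mathsf x$.

**Lemma 3.** *All four events hold with probability at least $3/4$.*

*Proof.* By Chebyshev's inequality, a binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $4/\mu$. The first $\ell-1$ of the steps in $G_1$ contain at least $3n/v$ visits to $\mathsf o$. So the numbers counted in $G_1$ and $G_3$ dominate binomials with means at least $3n$ and $vW/11$. Each of these events fails with probability at most $0.01$. Event $G_4$ fails with probability at most $\max(v,\theta)+2v\le0.03$.

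Let $X$ count the plays of $(\mathsf x,\mathsf b)$ in phase 2. On $G_1$, every phase 2 episode that starts before the last $\ell$ steps has $N(\mathsf z)\ge n$. By Lemmas 2 and 1(c), these episodes contribute at most $2n$ to $X$. The last $\ell$ steps contain at most $v\ell\le21n$ visits to $\mathsf x$ in expectation. Therefore
$$\mathbb E[X\mathbf 1_{G_1}]\le23n=0.1/\theta .$$
Markov's inequality gives $\Pr(G_1,\ X\ge1/\theta)\le0.1$. Event $G_1$ is determined before phase 2. So the probability that $G_1$ holds and some play leads to $\mathsf z$ is at most $\theta\,\mathbb E[X\mathbf 1_{G_1}]\le0.1$. The failure probabilities sum to $0.25$. ∎

### 6.3. After $\mathsf z$ Is Forgotten

**Lemma 4.** *On $G_1\cap\dots\cap G_4$, the pair $(\mathsf c,\mathsf b)$ is played at least $W/50$ times in $I\cup I'$.*

*Proof.* Suppose it is played fewer than $W/50$ times in $I$. Then $(\mathsf c,\mathsf a)$ and $\mathsf y$ are each played at least $W/16$ times in $I$. We show by induction that every episode starting in $I'$ has $\pi(\mathsf c)=\mathsf b$. This suffices, because an episode starts at the first step of $I'$.

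Consider such an episode. By $G_2$, $G_4$, and the induction hypothesis, neither $\mathsf x$ nor $\mathsf z$ has yet been visited in phase 3. The window contains $I$ and no step of phase 1. Consequently:

1. $N(\mathsf z)=0$, so $\tilde\rho\ge1$.
2. $\hat p(\cdot|\mathsf o)=(1-\alpha)\mathbf e_{\mathsf c}+\alpha\mathbf e_{\mathsf x}$ with $\alpha\ge v/22$.
3. $N(\mathsf x,\mathsf b)+1\le1/\theta$, and all observed successors of $(\mathsf x,\mathsf b)$ equal $\mathsf c$.
4. $N(\mathsf c,\mathsf a),N(\mathsf y)\ge W/16$, and their observed successors are $\mathsf y$ and $\mathsf o$, respectively.

Let $M=\max h$ and $J=M-h\ge0$. By item 3 and (C2), the region of $(\mathsf x,\mathsf b)$ can move mass $\theta$ from $\mathsf c$ to a maximizer of $h$. Lemma 1(b) gives
$$J(\mathsf c)\le2+J(\mathsf o),\qquad J(\mathsf o)\le2+(1-\alpha)J(\mathsf c)+\alpha J(\mathsf x),\qquad J(\mathsf x)\le2+(1-\theta)J(\mathsf c).$$
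Hence $J(\mathsf o)\le6+(1-\alpha\theta)J(\mathsf o)$, so $J(\mathsf o)\le132/(v\theta)$.

Put $w=\eta+4\kappa/\sqrt W$. Then $w\le4\kappa\bar\eta\le4\cdot10^{-4}v\theta$, so $w\le0.01$ and $wJ(\mathsf o)\le0.06$. Items 1 and 4, with (C1), (C3), and (2), give
$$J(\mathsf y)\ge\tfrac12-2w+(1-w)J(\mathsf o),\qquad M-Q(\mathsf c,\mathsf a)\ge-w+(1-w)J(\mathsf y).$$
Combining these,
$$M-Q(\mathsf c,\mathsf a)\ge J(\mathsf o)+\tfrac12-4w-2wJ(\mathsf o)>J(\mathsf o)\ge M-Q(\mathsf c,\mathsf b).$$
Thus $\pi(\mathsf c)=\mathsf b$. ∎

By (3) and Lemmas 3 and 4, each round contributes expected regret at least $\frac34\cdot\frac W{50}\cdot\frac14-18\ge W/300$. The initial and final intervals together contribute at least $-12$. The total is
$$\Omega(jW)=\Omega(\min\{T,BW/v\}),$$
which proves Proposition 3. ∎

## 7. Conclusion

The combination of optimism, widening, and a sliding window has an exact limit. Widening is unnecessary when the diameter is small. When the diameter is large, it permits the rate $B^{1/4}T^{3/4}$, and no admissible shape of region does better.

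The lower bounds concern algorithms with fixed $W$ and $\eta$, and they are tight for constant $S$, $A$, and $H$. They do not cover restarts, online tuning as in the BORL algorithm of CSZ, or the adaptive widening of Wei and Luo (2021).

# Appendix

## A. Proof of Lemma 1

(a) Evaluate (2) at a minimizer and at a maximizer of $h$. If $N(s,a)=0$, then $Q(s,a)\ge1+h(s)$, so $\tilde\rho\ge1$.

(b) We have $qh\le Q(s,a)\le h(s)+\tilde\rho$.

(c) Take the last episode of the block in which the pair's count is below $n$. Its window contains all earlier plays in the block, so there are fewer than $n$ of them. The episode itself adds at most $N^+\le n$.

(d) By (c), the plays of one pair with $N^+\in[2^i,2^{i+1})$ contribute at most 4 to the sum. Every episode except the last in the block contributes at least 1. ∎

## B. Proofs of Propositions 1, 2, and 4

### B.1. Two Tools

Let $n_1=\lfloor W/1000\rfloor$ and $\sigma_1=\kappa/\sqrt{n_1}$. For large $C_0$, we have $\sigma_1\le1/250$.

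The next lemma concerns trajectories with two properties. First, any five consecutive steps include $\mathsf c$. Second, playing $(\mathsf c,\mathsf a)$ always sends the DM around the same cycle of states. Call an episode *settled* if $\pi(\mathsf c)=\mathsf a$ and $N(s,\pi(s))\ge n_1$ for every state $s$ on that cycle.

**Lemma 5.** *Let $\phi\le1/10$. If every settled episode has $N(\mathsf c,\mathsf b)\ge\phi W$, then $(\mathsf c,\mathsf b)$ is played at least $\phi T/4$ times.*

*Proof.* A complete block has at least $W/6$ visits to $\mathsf c$. In an unsettled episode, each full lap that starts with $(\mathsf c,\mathsf a)$ plays a pair whose count is below $n_1$. By Lemma 1(c,d), the unsettled episodes of a block play $(\mathsf c,\mathsf a)$ at most $14n_1+O(\log W)\le W/20$ times.

So the block contains either a settled episode or $W/10$ plays of $(\mathsf c,\mathsf b)$. In both cases, the block and its predecessor together contain at least $\phi W$ such plays. There are at least $T/(2W)$ complete blocks, and each play is counted at most twice. ∎

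The *ring* is the deterministic cycle $\mathsf c\to\mathsf o\to\mathsf x\to\mathsf z\to\mathsf y\to\mathsf c$. In Sections B.2 and B.3, all pairs except possibly $(\mathsf c,\mathsf b)$ follow it, and all transitions are deterministic and constant in time. The diameter is 4, and Lemma 1(b) gives $\mathrm{sp}(h)\le8$. For a pair with successor $s'$, conditions (C1)–(C3) therefore give
$$u(s,a)+(1-\eta)h(s')\le Q(s,a)-\eta\max h\le\hat r(s,a)+(1-\eta)h(s')+\frac{9\kappa}{\sqrt{N(s,a)}}. \tag{4}$$
The first inequality also holds when $N=0$.

### B.2. Proof of Proposition 1

Give $\mathsf y$ reward $1/2$ and the rest of the ring reward 0. Let $(\mathsf c,\mathsf b)$ be a self-loop with reward $1/10-\Delta$, where $\Delta=\bar\eta/100\le1/50$. The optimal gain is $1/10$. Full laps have zero regret, and a final partial lap has nonnegative regret. Each play of $(\mathsf c,\mathsf b)$ costs $\Delta$.

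Consider a settled episode. Normalize $h(\mathsf c)=0$, and put
$$g=\tilde\rho-\eta\max h,\qquad \beta=\min\{9/10,\ N(\mathsf c,\mathsf b)^{-1/2}\}.$$
By (2) and (4), $g\ge u(\mathsf c,\mathsf b)\ge1/10-\Delta+\beta\ge2/25$. For each step $s\to s'$ of the ring, they also give
$$g+h(s)\le r(s,\pi(s))+(1-\eta)h(s')+10\sigma_1. \tag{5}$$
On the four steps with zero reward, (5) yields $(1-\eta)h(s')\ge h(s)+1/25$. By induction, $h\ge1/25$ at all four states other than $\mathsf c$. Summing (5) around the ring gives
$$5g\le1/2-4\eta/25+50\sigma_1 .$$
Thus $\beta\le\Delta-4\eta/125+10\sigma_1\le11\sigma_1$, so $N(\mathsf c,\mathsf b)\ge n_1/(121\kappa^2)$. Lemma 5 completes the proof. ∎

### B.3. Proof of Proposition 2

Let both actions at $\mathsf c$ follow the ring. A *period* consists of $k=\lfloor W/5\rfloor$ laps, and its *dip* consists of its last $m=\lfloor k/100\rfloor$ laps. Run $j=\min\{\lfloor B/2\rfloor,\lfloor T/(5k)\rfloor\}\ge1$ periods from time 1.

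The reward of $(\mathsf c,\mathsf a)$ is 0 during dips and 1 otherwise. The reward of $(\mathsf c,\mathsf b)$ is $1/2$, and all other rewards are 0. Then $B_r\le2j\le B$. Call a play of the worse action at $\mathsf c$ a *mistake*. The regret is at least half the expected number of mistakes, minus 1.

We claim that each period, together with its at most two predecessors, contains at least $m/2$ mistakes. Suppose not, and consider an episode that meets the period's dip.

An episode starting at $\tau$ lasts at most $\min\{W,\tau+6\}$ steps. Its window therefore lies in these three periods, has length at least $W/4$, and contains at least $k/5$ visits to $\mathsf c$. At most $4m$ of these visits use $\mathsf b$, and fewer than $m/2$ use $\mathsf a$ and return 0. Hence $N(\mathsf c,\mathsf a)\ge16m$ and $\hat r(\mathsf c,\mathsf a)\ge3/4$.

By (4), the episode chooses $\mathsf b$ only if $N(\mathsf c,\mathsf b)\le(36\kappa)^2$. The dip meets at most two blocks. By Lemma 1(c), it contains $O(\kappa^2)$ plays of $(\mathsf c,\mathsf b)$, which is fewer than $m/2$ for large $C_0$. Its other plays at $\mathsf c$ are mistakes, a contradiction.

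Thus there are at least $jm/6=\Omega(\min\{T,BW\})$ mistakes. ∎

### B.4. Proof of Proposition 4

Let $w=\eta+\sigma_1$. If $w>1/32$, then $\eta>1/40$, and Proposition 1 suffices because $\bar\eta\sqrt W\ge1$.

Otherwise, let all actions follow the cycle $\mathsf c\to\mathsf o\to\mathsf x\to\mathsf y\to\mathsf c$, except that $\mathsf y$ moves to $\mathsf z$ with probability $1/(2T)$. State $\mathsf z$ returns to $\mathsf c$. Give $(\mathsf c,\mathsf a)$ reward $\Delta=\sigma_1/(4w)$, and give all other pairs reward 0. The bias span is at most $\Delta$, and $\mathrm{gap}(\mathsf c,\mathsf b)=\Delta$.

With probability at least $1/2$, state $\mathsf z$ is never visited. Work on this event, so $\tilde\rho\ge1$ in every episode. Consider a settled episode, and let $J=\max h-h$. Lemma 1(b) gives $J\le J(\mathsf o)+6$ on the cycle. Summing (2) around the cycle yields
$$4\le\Delta+8\sigma_1+4w(J(\mathsf o)+6)\le2+4wJ(\mathsf o).$$
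Hence $J(\mathsf o)\ge1/(2w)$.

Suppose $N(\mathsf c,\mathsf b)\le n_1/4$. Then the region of $(\mathsf c,\mathsf b)$ can move mass $w+\sigma_1$ to a maximizer of $h$, while that of $(\mathsf c,\mathsf a)$ can move at most $w$. The reward radius of $\mathsf b$ is also the larger one. Therefore
$$Q(\mathsf c,\mathsf b)-Q(\mathsf c,\mathsf a)\ge\sigma_1J(\mathsf o)-\Delta>0,$$
contradicting $\pi(\mathsf c)=\mathsf a$.

Lemma 5 and (3) now give regret $\Omega(\Delta T)$. Since $\sigma_1\ge W^{-1/2}$, we have $4\Delta\ge1/(\bar\eta\sqrt W)$. ∎

## C. Proof of Theorem 2

### C.1. Concentration

For each pair, let $\bar r,\bar p$ be the averages of $r_t,p_t$ over its plays in the window. If $N=0$, use $r_\tau,p_\tau$ instead.

**Lemma 6.** *With probability at least $1-6/T^2$, every window and every pair with $N\ge1$ satisfy $|\hat r-\bar r|\le\sqrt{8\iota/N}$ and $d(\hat p,\bar p)\le\sigma$.*

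*Proof.* Fix a window and a pair. For each value of $N$, the sub-Gaussian martingale bound gives probability at most $2e^{-4\iota}$ that the count takes this value and the reward inequality fails.

Now fix a successor $s'$, and put $k=N\hat p(s')$ and $m=N\bar p(s')$. A Bernoulli variable $Y$ with mean $\mu$ has $\mathbb E\lambda^Y\le e^{(\lambda-1)\mu}$ for $\lambda\ge0$. Iterated conditioning gives $\mathbb E[\lambda^ke^{(1-\lambda)m}]\le1$, with $0^0=1$.

For an integer $k_0\in[0,T]$, let $m_\pm=(\sqrt{k_0}\pm\sqrt{2\iota})^2$, using the minus sign only if $k_0>2\iota$. Take $\lambda=\sqrt{k_0/m_\pm}$. On the event $\{k=k_0,\ m\ge m_+\}$, respectively $\{k=k_0,\ m\le m_-\}$, the inequality $\ln\lambda\ge1-1/\lambda$ gives
$$\lambda^ke^{(1-\lambda)m}\ge e^{(\sqrt{k_0}-\sqrt{m_\pm})^2}=e^{2\iota}.$$
For $k_0=0$ this is immediate. Hence $\Pr(|\sqrt k-\sqrt m|>\sqrt{2\iota})\le2(T+1)e^{-2\iota}$.

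A union bound gives total failure probability at most $6/T^2$. Summing $(\sqrt k-\sqrt m)^2/N$ over $s'$ proves the Hellinger bound. ∎

### C.2. Properties of the Plan

Fix an episode, and write $(\rho,f)=(\rho^*_\tau,f_\tau)$. Let $\xi_r,\xi_p$ be the variations over the union of its block and the preceding block. At every step $t$ of the episode, $\bar r,r_\tau,r_t$ are within $\xi_r$ of each other. Likewise, $\bar p,p_\tau,p_t$ are within $\xi_p$ of each other in $\ell_1$.

Call the episode *regular* if its window satisfies the inequalities of Lemma 6 and $\xi_p\le1/K$. In a regular episode, $\bar r\le u\le\bar r+4\sigma$. Both regions contain $\bar p$ and every $(1-\eta)\bar p+\eta\mathbf e_{s'}$.

Normalize $h$ so that $\min(h-f)=0$, and put $g=\tilde\rho-\eta\max h$. For each pair, define $\beta=8K\sigma$ for the $\ell_1$ region, and $\beta=\max_{q\in\mathcal C}(q-\bar p)h$ for the Hellinger region.

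**Lemma 7.** *In a regular episode, $\beta\ge0$ and*
$$f\le h\le4K,\qquad g\ge\rho-\eta H-\xi_r-H\xi_p,\qquad g+h(s)\le\tau^{-1/2}+u+\bar ph+\beta, \tag{6}$$
*where the last inequality is evaluated at $(s,\pi(s))$.*

*Proof.* Since $\bar p\in\mathcal C$, we have $\beta\ge0$. Lemma 1(b), applied at a minimizer of $h$, gives $\eta\,\mathrm{sp}(h)\le2$.

Suppose $D\le1/\eta$. Then $\xi_p\le1/D$, and for every pair
$$p_\tau h-h(s)\le\bar ph-h(s)+\frac{\xi_p\,\mathrm{sp}(h)}2\le2+\frac{\mathrm{sp}(h)}{2D}.$$
In snapshot $\tau$, travel from a minimizer of $h$ to a maximizer in expected time at most $D$. Optional stopping gives $\mathrm{sp}(h)\le2D+\mathrm{sp}(h)/2$.

So in all cases $\mathrm{sp}(h)\le4\min\{D,1/\eta\}$. Since $\min h\le H$, the first claim in (6) follows.

Next, choose $s_0$ with $h(s_0)=f(s_0)$, and an action attaining the maximum in (1) there. By (2),
$$g+f(s_0)\ge\bar r+(1-\eta)\bar ph\ge\bar r+\bar pf-\eta H\ge\rho+f(s_0)-\xi_r-H\xi_p-\eta H.$$
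This is the second claim.

Finally, $h\ge0$ implies $\max_{q\in\mathcal P}qh\le\bar ph+\eta\max h+\beta$ for both regions. For the $\ell_1$ region, use $\mathrm{TV}(q,\bar p)\le\eta+2\sigma$. The third claim follows from (2). ∎

### C.3. Regret of One Step

At step $t$ of a regular episode, evaluate all quantities at $(s_t,a_t)$. Write
$$\nabla_tG=p_tG-G(s_t),\qquad \omega_t=\sigma_t+\eta H+\xi_r+K\xi_p .$$
Then (6) gives
$$\rho-r_t\le\nabla_th+\beta_t+O(\omega_t). \tag{7}$$
By (1), $(\rho+\xi_r+H\xi_p)+f(s)\ge r_t+p_tf$ for every pair. Hence $\rho_t^*\le\rho+\omega_t$. This is all we need for the $\ell_1$ region.

For the Hellinger region, use the identity
$$q-\bar p=2\sqrt{\bar p}\,(\sqrt q-\sqrt{\bar p})+(\sqrt q-\sqrt{\bar p})^2 .$$
Every $q\in\mathcal C$ has $d(q,\bar p)\le2\sigma_t$. Centering $h$ at $\bar ph$ and applying Cauchy–Schwarz gives
$$\beta_t\le4\sigma_t\sqrt{\mathrm{Var}_{\bar p}h}+16K\sigma_t^2 .$$
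Also, $\mathrm{Var}_{\bar p}h\le\mathrm{Var}_{p_t}h+16K^2\xi_p$. So for any $L\ge32K$,
$$\beta_t\le\mathrm{Var}_{p_t}(h)/L+O(L\sigma_t^2+\omega_t). \tag{8}$$

For any vector $G$ with $0\le G\le R$,
$$\mathrm{Var}_{p_t}G=\nabla_t(G^2)+G(s_t)^2-(p_tG)^2\le\nabla_t(G^2)+2R\max\{0,-\nabla_tG\}. \tag{9}$$
Equation (1) gives $\nabla_tf\le\rho-r_\tau+H\xi_p\le2$. Combining its first inequality with (7) gives $-\nabla_t(h-f)\le\beta_t+O(\omega_t)$.

Apply (9) to $H-f$ and to $h-f$. With $\Psi=2(H-f)^2+2(h-f)^2$, we obtain
$$\mathrm{Var}_{p_t}h\le2\mathrm{Var}_{p_t}f+2\mathrm{Var}_{p_t}(h-f)\le\nabla_t\Psi+8H+16K\beta_t+O(K\omega_t).$$
Substitute this into (8), and move $16K\beta_t/L\le\beta_t/2$ to the left side. Then (7) yields
$$\rho_t^*-r_t\le\nabla_t\Phi+O(H/L+L\sigma_t^2+\omega_t),\qquad \Phi=h+2\Psi/L, \tag{10}$$
where $0\le\Phi\le O(K)$.

### C.4. Finalizing the Proof

Summing over all steps, $\sum_t\xi_r\le2WB_r$ and $\sum_t\xi_p\le2WB_p$. An episode with $\xi_p>1/K$ costs at most $1\le K\xi_p$ per step. Failure of Lemma 6 costs $O(1)$ in expectation.

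By Lemma 1(d), there are $\tilde O(T\zeta)$ episodes, and $\sum_t\sigma_t^2=\tilde O(T\zeta)$. Hence $\sum_t\sigma_t=\tilde O(T\sqrt\zeta)$.

Regularity, $h$, and $\Phi$ are determined at the start of an episode. In expectation, we may therefore replace $\nabla_t\Phi$ by $\Phi(s_{t+1})-\Phi(s_t)$, which telescopes to $O(K)$ per regular episode. The same holds for $h$. These terms total $\tilde O(KT\zeta)$.

Summing (7) proves the first bound; we may assume $\zeta\le1$, since otherwise it is trivial. Summing (10) with $L=32K+\sqrt{H/\zeta}$ proves the second. ∎

## D. Proof of Proposition 5

Keep the episodes, the rewards $u$, and the sets $\mathcal C$, and put $\eta=1/T$. Define
$$\mathcal TV(s)=\max_a\Big\{u(s,a)+(1-\eta)\max_{q\in\mathcal C(s,a)}qV\Big\},\qquad \Gamma V(s)=\min\{V(s),\ \min V+H\}.$$
The map $\Gamma$ is monotone, commutes with adding constants, and fixes vectors of span at most $H$. So $\Gamma\mathcal T$ is a contraction. Let $V$ be its fixed point, and let $\pi$ attain the maximum in $\mathcal TV$.

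Set $K=H$, and consider a regular episode. Put $m=\min(V-f)$, $h=V-m$, and $g=\eta m$. We verify the three inequalities in (6).

First, $\mathrm{sp}(V)\le H$ gives $f\le h\le2H$.

Second, write $\rho'=\rho-\eta H-\xi_r-H\xi_p$. Then $\mathcal TV\ge\mathcal T(f+m)\ge f+\rho'+(1-\eta)m$. Applying $\Gamma$ gives $V\ge f+\rho'+(1-\eta)m$, so $g\ge\rho'$.

Third, $V\le\mathcal TV$ and $h\ge0$ give $g+h(s)\le u+\max_{q\in\mathcal C}qh$ at $(s,\pi(s))$.

Sections C.3 and C.4 use the planning step only through (6). The Hellinger bound of Theorem 2 therefore holds with $K=H$. On $\mathcal M(\infty,B)$, the choice $W=\lceil(T/B)^{2/3}\rceil$ gives regret $\tilde O(B^{1/3}T^{2/3})$. ∎
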